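\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\def\EE#1{\left\langle{#1}\right\rangle}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Possible Numbers of Metastable States\\ in Elementary Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the correlation length $\ell=N/(2p)$ of a pure $p$-spin
Hamiltonian on $N$ Ising spins implies about its number of strict local minima
when the couplings are arbitrary. For $2\le p\le N$ the largest possible number
is $2^N\min\{1,\sqrt N/\ell\}$, up to absolute constant factors. If also
$N\ge p+\lceil\log_2p\rceil+3$, every smaller order of magnitude occurs, down
to exactly two minima. If $p\ge2$ is fixed and each spin interacts with at most
$z$ others, the largest possible growth exponent is
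$\ln2-(1+o(1))\ln z/(2z)$ as $z\to\infty$.
\end{abstract}

\section{Introduction}

The ruggedness of a cost function on a discrete configuration space is usually
described in one of two ways. One can count the configurations at which a local
search gets stuck, or one can measure how fast the cost decorrelates along a
random walk \cite{Weinberger}. We consider landscapes
$f:\{\pm1\}^N\to\mathbb R$, where the neighbors of $x$ are the configurations
$x^i$ obtained by reversing spin $i$. A configuration is a \emph{strict local
minimum}, or metastable state, if $f(x^i)>f(x)$ for all $i$. We write $\NN(f)$
for the number of these states. We call $f$ \emph{generic} if no two neighbors
have the same value. In that case it makes no difference whether local minima
are defined by $>$ or by $\ge$.

Every landscape is a multilinear polynomial in the spins. It is
\emph{elementary of order $p$} if this polynomial is homogeneous,
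\begin{equation}\label{H}
 f(x)=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},
\end{equation}
or equivalently if
\begin{equation}\label{eig}
 \sum_{i=1}^N f(x^i)=(N-2p)f(x)\qquad\text{for all }x.
\end{equation}
All nonzero landscapes of this kind have the autocorrelation function
$(1-2p/N)^s$ and the correlation length $\ell=N/(2p)$ \cite{Stadler}.

For independent, identically distributed Gaussian couplings the mean of $\NN$
grows like $e^{\alpha N}$, and $\alpha$ increases with $p$ \cite{Gross}. This
supports the idea that $\NN$ can be estimated from $\ell$ in isotropic
ensembles \cite{Garcia}. De Oliveira, Fontanari and Stadler \cite{OFS} examined
the relation for short-range models, in which a spin interacts with only $z$
others. They found that $\alpha$ depends on $z$ although $\ell$ does not. They
also found numerically that the low autocorrelated binary string problem, which
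is close to an elementary landscape of order four, has far more metastable
states than the Gaussian $4$-spin model. These observations suggest an extremal
question. \emph{Which values of $\NN$ are compatible with a given correlation
length, if the couplings in Eq.~(\ref{H}) may be chosen freely?}

The closest earlier work concerns pair interactions. Spink \cite{Spink} proved
Holzman's conjecture that a quadratic function has at most
$\binom N{\lfloor N/2\rfloor}$ strict local minima. Hastings \cite{Hastings}
studied sparse quadratic functions. He constructed examples with exponent
$\ln2-\ln z/(2z)-O(1/z)$ and gave an upper bound that matches the correction to
$\ln 2$ up to a constant factor. We know of no corresponding results for
$p\ge3$. The analogous extremal question for the nodal domains of elementary
landscapes was studied in \cite{Biy}.

Here we answer the question up to absolute constant factors. For $2\le p\le N$
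the largest fraction of configurations that can be metastable is of order
\begin{equation}\label{main}
 \min\{1,\,p/\sqrt N\}\;\asymp\;\min\{1,\,\sqrt N/\ell\}.
\end{equation}
Thus a constant fraction of all configurations can be metastable even when
$\ell$ is of order $\sqrt N$. If $N\ge p+\lceil\log_2p\rceil+3$, there is no
other restriction on the order of magnitude of $\NN$. In particular, a generic
elementary landscape can have just two local minima while neighboring values
are almost perfectly anticorrelated. For fixed $p\ge2$ and connectivity at most
$z$, we show that Hastings' exponent is optimal up to an error
$O(\ln\ln z/z)$.

Section~\ref{upper} derives the upper bound in Eq.~(\ref{main}) by relating
$\NN$ to the sensitivity of polynomial threshold functions. Section~\ref{many}
constructs elementary landscapes that attain it, and section~\ref{few}
constructs elementary landscapes with few minima. Short-range models are
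treated in section~\ref{short}, and section~\ref{concl} lists what remains
open. Throughout, $c_0,c_1,\dots$ and $C,C_0,C_1,\dots$ denote positive
absolute constants.

\section{Local Minima and Threshold Functions}\label{upper}

Let $f$ have degree at most $p$; homogeneity is not needed in this section. The
derivative $\partial_if$ has degree at most $p-1$, does not depend on $x_i$,
and satisfies $f(x^i)-f(x)=-2x_i\,\partial_if(x)$. Choose $\epsilon>0$ smaller
than every nonzero value of every $|\partial_if|$, and put
\begin{equation}\label{sigma}
 \sigma_i(x)=\sgn\bigl(\epsilon-\partial_if(x)\bigr)\in\{\pm1\}.
\end{equation}
At a strict local minimum we have $x_i=\sigma_i(x)$ for all $i$. Hence the sum
$D(x)=\sum_ix_i\sigma_i(x)$ equals $N$ there.

Let $\EE{\cdots}$ denote the uniform average over configurations. For a
$\pm1$-valued function $\sigma$, let $s(\sigma,x)$ be the number of neighbors
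$y$ of $x$ with $\sigma(y)\ne\sigma(x)$. The \emph{average sensitivity} of
$\sigma$ is
\[
 I(\sigma)=\EE{s(\sigma,x)}=\sum_j\EE{|\partial_j\sigma|}.
\]
Take $i\ne j$ and fix all other spins. Then $\sigma_i$ depends only on $x_j$
and $\sigma_j$ only on $x_i$, so that
\[
 \EE{x_i\sigma_i\,x_j\sigma_j}
 =\EE{\partial_j\sigma_i\;\partial_i\sigma_j}\le\EE{|\partial_j\sigma_i|}.
\]
Summing over $i$ and $j$ gives
\begin{equation}\label{second}
 N^2\,2^{-N}\NN(f)\le\EE{D^2}\le N+\sum_iI(\sigma_i).
\end{equation}

We now need the following estimate. If $g$ is a nowhere vanishing polynomial of
degree at most $d$ on $\{\pm1\}^n$, then
\begin{equation}\label{GL}
 I(\sgn g)\le6d\sqrt n .
\end{equation}
This is the asymptotic form of a conjecture of Gotsman and Linial \cite{GL}.
Kane \cite{Kane} proved it for fixed $d$ up to logarithmic factors. As we
recall it, the full statement, with a different constant, is due to
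\cite{OpenAI}, and so is the idea of grading functions by a weighted degree.
We claim no novelty for Eq.~(\ref{GL}). Since we quote that preprint from
memory, we give a complete proof.

Let $\sigma=\sgn g$ and $\chi(x)=x_1\cdots x_n$. Equip the real functions on
$\{\pm1\}^n$ with the standard inner product, and let $P_k$ be the orthogonal
projection onto
\[
 V_k=\bigl\{\sqrt{|g|}\,h:\ \deg h\le k\bigr\}.
\]
With $P_{-1}=0$, the projections $\Pi_k=P_k-P_{k-1}$ are mutually orthogonal
and have rank $\binom nk$. The symmetric matrix
\[
 X=\sum_{k=0}^n\Bigl(k-\frac n2\Bigr)\Pi_k=\sum_{k\ge0}(1-P_k)-\frac n2
\]
therefore satisfies $4\Tr X^2=n2^n$.

Let $Z_i$ be multiplication by $x_i$. Since $Z_iV_k\subset V_{k+1}$, we have
$Z_iP_kZ_i\le P_{k+1}$, and summation over $k$ gives $X-Z_iXZ_i\le1$.
Conjugation by $Z_i$ reverses the sign of the left side. Hence
$\|X-Z_iXZ_i\|\le1$, and every row of this matrix has Euclidean norm at most
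one. In terms of $m_{xy}=4X_{xy}^2$ this says
\[
 \sum_{y:\,y_i\ne x_i}m_{xy}\le1\qquad\text{for all $x$ and $i$.}
\]
In particular $m_{xy}\le1$ for $y\ne x$, and $\sum_y\dist(x,y)\,m_{xy}\le n$,
where $\dist$ is the Hamming distance.

Let $S$ be the diagonal matrix with entries $S_x=\chi(x)\sigma(x)$. Exactly
$n-s(\sigma,x)$ neighbors $y$ of $x$ have $S_y\ne S_x$. All other $y$ with
$S_y\ne S_x$ lie at distance at least two. Therefore
\[
 2\sum_{y:\,S_y\ne S_x}m_{xy}\le n+\bigl(n-s(\sigma,x)\bigr).
\]
Since $\sum_{x,y}m_{xy}=n2^n$, it follows that
\begin{equation}\label{low}
 2^{-n}\Tr(X+SXS)^2=2^{-n}\sum_{S_x=S_y}m_{xy}\ge\tfrac12I(\sigma).
\end{equation}

To bound this trace from above, note that
$\pi(k,l)=2^{-n}\Tr(\Pi_kS\Pi_lS)$ is a probability distribution with binomial
marginals. It vanishes for $k+l<n-d$, because $\sum_x\chi\,g\,h\,h'=0$
whenever $\deg(ghh')<n$. Under $\pi$ the variables $\xi=k-n/2$ and
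$\xi'=n/2-l$ thus have the same law, and
\[
 \xi'-\xi\le d,\qquad \mathbb E\bigl(|\xi|+|\xi'|\bigr)\le\sqrt n,\qquad
 2^{-n}\Tr(X+SXS)^2=\mathbb E(\xi-\xi')^2 .
\]
The first two relations give $\mathbb E(\xi'-\xi)_+^2\le d\sqrt n$. For the
other sign we use $\phi(a)=a|a|$, which satisfies
\[
 \tfrac12(a-b)^2\le\phi(a)-\phi(b)\le(a-b)(|a|+|b|)\qquad\text{for }a\ge b .
\]
Since $\mathbb E\phi(\xi)=\mathbb E\phi(\xi')$, we find
\[
 \mathbb E(\xi-\xi')_+^2\le2\,\mathbb E\bigl(\phi(\xi)-\phi(\xi')\bigr)_+
 =2\,\mathbb E\bigl(\phi(\xi')-\phi(\xi)\bigr)_+\le2d\sqrt n .
\]
The left side of Eq.~(\ref{low}) is therefore at most $3d\sqrt n$, which proves
Eq.~(\ref{GL}).

Inserting Eq.~(\ref{GL}) with $d=p-1$ into Eq.~(\ref{second}), we obtain for
every landscape of degree at most $p$
\begin{equation}\label{ub}
 2^{-N}\NN(f)\le\frac{1+6(p-1)\sqrt N}{N}\le\frac{6p}{\sqrt N}.
\end{equation}

\section{Elementary Landscapes with Many Local Minima}\label{many}

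We shall use two operations on elementary landscapes of order $p\ge2$.

\emph{Perturbation.} The non-generic landscapes form a finite union of proper
subspaces of the space (\ref{H}). Any $f$ can therefore be made generic while
all strict inequalities between neighbors are preserved.

\emph{Padding.} If $f$ is generic and $\epsilon>0$ is small, then
$f+\epsilon\,x_1\cdots x_{p-1}x_{N+1}$ is a generic elementary landscape of
order $p$ on $N+1$ spins. It has the same number of local minima as $f$,
because the old spins keep their stabilities and the new spin has exactly one
stable orientation.

Suppose first that $N\le4p$. Cover the spins by at most four sets of size $p$,
and let $-f$ be the sum of the corresponding monomials. The configurations in
which all these monomials equal $1$ form a subgroup of index at most $16$, and
each is a strict local minimum. Hence $\NN(f)\ge2^N/16$.

Now let $N>4p$. At the cost of one padding step we may assume that $N\ge4p$ and
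$N\equiv p\pmod2$. Without the requirement of homogeneity one would take a
polynomial in the magnetization that changes sign between consecutive central
levels. However, up to a factor there is only one function of the magnetization
that is elementary of order $p$. We therefore supply the missing degrees from
an auxiliary block of $2p$ spins. The polynomial will be prescribed on one
magnetization level of this block. That level contains only a fraction of order
$p^{-1/2}$ of its configurations, so the main point is that Eq.~(\ref{eig})
carries the oscillation to many other levels.

Write a configuration as $(y,x)$, with $2p$ spins in $y$ and $n=N-2p\ge2p$
spins in $x$. Let $r$ and $j$ be the numbers of negative spins in $y$ and $x$,
and let $E_k$ be the $k$th elementary symmetric polynomial. Consider the
elementary landscapes
\begin{equation}\label{F}
 F(r,j)=\sum_{0\le l\le p/2}\gamma_l\,E_{2l}(y)\,E_{p-2l}(x).
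\end{equation}
They satisfy $F(2p-r,j)=F(r,j)$. As a function of $j$, $E_k(x)$ is a Krawtchouk
polynomial. It has degree exactly $k$ and is multiplied by $(-1)^k$ under
$j\mapsto n-j$. For $r=p$ we have $E_{2l}(y)=(-1)^l\binom pl\ne0$. Hence
$F(p,\cdot)$ can be any polynomial of degree at most $p$ that is multiplied by
$(-1)^p$ under $j\mapsto n-j$. With the integer $j_0=(n-p)/2$ we choose
\[
 F(p,j)=\prod_{l=0}^{p-1}\bigl(j_0+l+\tfrac12-j\bigr).
\]
Put $G(\rho,t)=(-1)^tF(p+\rho,\,j_0+t)$. Then $G$ is even in $\rho$, and
$G(0,t)>0$ for $0\le t\le p$. We claim that
\begin{equation}\label{triangle}
 G(\rho,t)>0\qquad\text{for }|\rho|\le t\le p-|\rho| .
\end{equation}

With $j=j_0+t$, Eq.~(\ref{eig}) reads
\begin{multline*}
 (p-\rho)\,G(\rho+1,t)+(p+\rho)\,G(\rho-1,t)\\
 =n\,G(\rho,t)+j\,G(\rho,t-1)+(n-j)\,G(\rho,t+1).
\end{multline*}
Assume Eq.~(\ref{triangle}) for some $\rho\ge0$, and let
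$\rho+1\le t\le p-\rho-1$. The right side is then at least $2p\,G(\rho,t)$, so
\[
 (p-\rho)\bigl[G(\rho+1,t)-G(\rho,t)\bigr]\ge
 (p+\rho)\bigl[G(\rho,t)-G(\rho-1,t)\bigr].
\]
For $\rho=0$ this gives $G(1,t)\ge G(0,t)$, since $G(-1,t)=G(1,t)$. For
$\rho\ge1$ the right side is non-negative by the preceding step. By induction
$G(\rho+1,t)\ge G(\rho,t)>0$, which proves the claim.

Let $R=\lfloor(p-2)/4\rfloor$. Call a configuration \emph{good} if
$|\rho|\le R$, $t$ is odd, and $R+1\le t\le p-R-1$. By Eq.~(\ref{triangle}),
$F$ is negative at a good configuration and becomes positive when any spin of
$x$ is reversed.

We next count the good configurations. Under the uniform distribution $\rho$
and $t$ are independent. The probability that $|\rho|\le R$ is positive for
every $p$, and it tends to one as $p\to\infty$ because $\rho$ has variance
$p/2$. It is therefore at least some $c_1$. Each integer $t$ with
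$|t-p/2|\le\sqrt n$ has probability at least $c_2/\sqrt n$. At least
$\min\{p/2,\sqrt n\}$ of these integers lie in $[R+1,\,p-R-1]$, and at least a
third of those are odd; for $p=2$ the only one is $t=1$. The good
configurations thus make up a fraction at least $c_3\min\{1,p/\sqrt N\}$.

It remains to stabilize the spins of $y$. Let $\chi_1=y_1\cdots y_p$ and
$\chi_2=y_{p+1}\cdots y_{2p}$. Choose signs $\eta_1,\eta_2$ such that at least
a quarter of the good configurations have $(\chi_1,\chi_2)=(\eta_1,\eta_2)$.
For $K>\max|F|$, all of these are strict local minima of the elementary
landscape $F-K(\eta_1\chi_1+\eta_2\chi_2)$. Together with Eq.~(\ref{ub}) this
proves our first result.

\begin{theorem}\label{thm1}
Let $\NN_{\max}(N,p)$ be the largest number of strict local minima of an
elementary landscape of order $p$ on $N$ spins. For all $2\le p\le N$,
\[
 c_0\min\Bigl\{1,\frac p{\sqrt N}\Bigr\}\le2^{-N}\NN_{\max}(N,p)
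 \le6\min\Bigl\{1,\frac p{\sqrt N}\Bigr\}.
\]
The upper bound holds for all landscapes of degree at most $p$.
\end{theorem}

\section{Elementary Landscapes with Few Local Minima}\label{few}

A single dominant monomial of order $p$ freezes its spins in any of $2^{p-1}$
states. To obtain fewer minima we let the configuration itself select the
dominant monomial, so that frozen spins can be released one at a time. This
combines the address function of Boolean complexity theory \cite{NS} with a
device familiar from the construction of resilient functions \cite{TKB}. For a
pair of spins $(y,y')$,
\begin{equation}\label{pair}
 y\cdot\mathbf 1[yy'=\pm1]=\tfrac12(y\pm y').
\end{equation}
Suppose that a monomial contains exactly one spin from each of several disjoint
pairs. By Eq.~(\ref{pair}) it remains homogeneous, of the same degree, when it
is multiplied by an arbitrary function of the products of those pairs.

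Fix $p\ge2$ and $0\le k\le p-2$. Let $m\ge0$ be the least integer with
$2^m+m+1\ge p-k$, and put $n=p-k-m-1$. Then $1\le n\le2^m$ and
$m\le\lceil\log_2p\rceil$. We use the following $p+m+3$ spins:
\begin{itemize}
\item two reference spins $v,w$;
\item a control pair $(u,u')$, with product $c=uu'$;
\item $m$ address pairs $(y_j,y_j')$, with products $e_j=y_jy_j'$;
\item $n$ memory spins $s_1,\dots,s_n$;
\item $k$ spectator spins $t_1,\dots,t_k$.
\end{itemize}
Let $a$ be any map from $\{\pm1\}^m$ onto $\{1,\dots,n\}$. For $1\le b\le n$
define the monomials of degree $p$
\[
 \mu_{+,b}=v\,u\prod_lt_l\prod_{b'\ne b}s_{b'}\prod_jy_j,\qquad
 \mu_{-,b}=v\,u\prod_lt_l\prod_{b'\ne b}s_{b'}\prod_jy_j' .
\]
Put $\Phi=\mu_{c,a(e)}$ and $\Psi=\mu_{c,1}$, where $c$ and
$e=(e_1,\dots,e_m)$ are read from the configuration. If $\mu$ is one of these
monomials and $\zeta$ is a memory or address spin, let $\tau(\mu,\zeta)=w\zeta$
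if $\zeta$ occurs in $\mu$, and $\tau(\mu,\zeta)=v\zeta$ otherwise. Then
$\mu\,\tau(\mu,\zeta)$ is again a monomial of degree $p$, since either $\zeta$
has been replaced by $w$ or $v$ has been replaced by $\zeta$.

Consider the following functions, in the order listed:
\begin{align*}
 &\text{(i)}&&-\Phi;\\
 &\text{(ii)}&&-\Phi\,vw;\\
 &\text{(iii)}&&\Phi\,\bigl[1-\tau(\mu_{c,a(e)},s_b)\bigr]
   \bigl[1+\dist(e,a^{-1}(b))\bigr],\qquad b=1,\dots,n;\\
 &\text{(iv)}&&\Psi\,\bigl[1-\tau(\mu_{c,1},y_j)\bigr](2+c),
   \qquad j=1,\dots,m,\\
 &&&\Psi\,\bigl[1-\tau(\mu_{c,1},y_j')\bigr](2-c),\qquad j=1,\dots,m;\\
 &\text{(v)}&&-\Phi\,c .
\end{align*}
Each is homogeneous of degree $p$. For (iv), split according to the value of
$c$ and apply Eq.~(\ref{pair}) to the control pair. For the others, split
according to $(c,e)$ and apply it to the control pair and all address pairs.

Call these functions $F_0,F_1,\dots$ and put $f=\sum_i\epsilon^iF_i$. For small
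$\epsilon>0$, the values of $f$ are ordered lexicographically by
$(F_0,F_1,\dots)$.

Observe that $c$, or any $e_j$, can always be reversed by a single flip that
preserves $\Phi$. Indeed, the two flips within a pair lead to the same $(c,e)$
and to opposite values of $\Phi$. We call the flip that preserves $\Phi$ a
\emph{switch}. Now take a configuration with no strictly lower neighbor.

(i) We have $\Phi=1$, since otherwise reversing $v$ lowers $F_0$.

(ii) We have $w=v$, since otherwise reversing $w$ preserves $F_0$ and lowers
$F_1$. Hence $\tau(\mu,\zeta)=v\zeta$. All moves below preserve $\Phi$, $v$ and
$w$, so the term belonging to a spin $\zeta$ vanishes as long as $\zeta=v$.

(iii) All memory spins equal $v$. Otherwise let $b$ be the least index with
$s_b\ne v$. If $a(e)=b$, reversing $s_b$ preserves $\Phi$ and lowers its term
to zero. If $a(e)\ne b$, switching a suitable $e_j$ reduces
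$\dist(e,a^{-1}(b))$ and lowers that term. In both cases all earlier terms are
unchanged. Since the memory spins are now equal, $\Psi=\Phi$ from here on.

(iv) All address spins equal $v$. Otherwise take the first one in the list that
does not, say $y_j$. If $c=-1$, reversing $y_j$ preserves $\Psi=\Phi$ and
lowers its term from $2$ to $0$. If $c=1$, switching $c$ lowers that term from
$6$ to $2$. Again all earlier terms are unchanged. For $y_j'$ the two values of
$c$ exchange roles.

(v) We have $c=1$, since otherwise switching $c$ lowers the last term and
changes no other.

Exactly $2^{k+1}$ configurations satisfy these conditions: $v$ and the
spectators are free, and $u=u'$ is fixed by $\Phi=1$. They have the same value
of $f$ and include every global minimum, so they are precisely the global
minima. No two are adjacent, since changing $v$ also changes $w$, and changing
one spectator also changes $u$. They are therefore strict, and every other
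configuration has a strictly lower neighbor. Perturbation and padding now give
a generic landscape with $\NN=2^{k+1}$ on any number $N\ge p+m+3$ of spins.

This covers the powers of two up to $2^{p-1}=\NN_{\max}(p,p)$. Perturbation and
padding also realize each value $\NN_{\max}(N',p)$, $p\le N'\le N$, on $N$
spins. By Theorem~\ref{thm1}, each of these values is at most $12/c_0$ times
the preceding one. We have proved the following.

\begin{theorem}\label{thm2}
Let $p\ge2$ and $N\ge p+\lceil\log_2p\rceil+3$. There is a generic elementary
landscape of order $p$ on $N$ spins with exactly two local minima. Moreover,
for every $1\le K\le\NN_{\max}(N,p)$ there is such a landscape with between $K$
and $CK$ local minima.
\end{theorem}

For even $p$ the number two is optimal, because $f(-x)=f(x)$. Some condition on
$N-p$ is needed, since for $p=N$ every nonzero landscape has $2^{N-1}$ local
minima.

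\section{Short-Range Models}\label{short}

Let $\Gamma(i)$ be the set of spins $j\ne i$ that occur together with $i$ in
some monomial of $f$. Following \cite{OFS}, we say that $f$ has
\emph{connectivity} at most $z$ if $|\Gamma(i)|\le z$ for all $i$. Let
$\alpha_{\max}(p,z)$ be the supremum of $N^{-1}\ln\NN(f)$ over all $N$ and all
landscapes of degree at most $p$ and connectivity at most $z$. We fix $p\ge2$
and take $z$ large in terms of $p$.

For a lower bound, divide the spins into blocks of size $z+1$ and place an
extremal landscape from Theorem~\ref{thm1} on each block. The sum is elementary
and the numbers of minima multiply. Hence
\begin{equation}\label{srlow}
 \alpha_{\max}(p,z)\ge\ln2+\frac1{z+1}\ln\frac{c_0}{\sqrt{z+1}} .
\end{equation}

For the upper bound we use the restriction lemma of Kabanets, Kane and Lu
\cite{KKL}, which states the following. Let $\sigma$ be the sign of a
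polynomial of degree at most $d$, with $d\ge1$, and let $0<r,\delta\le1/16$.
Leave each variable free independently with probability $r$, and fix the others
uniformly at random. Then the probability that the restricted function takes
each of its two values on more than a fraction $\delta$ of its inputs is at
most
\begin{equation}\label{KKL}
 (\sqrt r+\delta)\,\bigl(\ln r^{-1}\cdot\ln\delta^{-1}\bigr)^{C_0d^2}.
\end{equation}

The function $\sigma_i$ of Eq.~(\ref{sigma}) depends only on the spins in
$\Gamma(i)$. We apply the lemma to it with
\[
 d=p-1,\qquad r=(\ln z)^2/z,\qquad h=6(\ln z)^2,\qquad \delta=2^{-h-1}.
\]
Let $T$ be the random set of free spins. Let $A_i$ be the event that $\sigma_i$
remains non-constant when the spins outside $T$ are fixed to their values in
$x$. By Chernoff's bound, $|T\cap\Gamma(i)|\ge h$ has probability at most
$2^{-h}$. A non-constant function of fewer than $h$ variables takes each value
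on more than a fraction $\delta$ of its inputs. For \emph{uniform} $x$,
Eq.~(\ref{KKL}) therefore shows that $A_i$ has probability at most $e^{-L}$,
where
\begin{equation}\label{L}
 L=\tfrac12\ln z-C_1p^2\ln\ln z .
\end{equation}
We take $z$ so large that $L\ge1$.

Now assume $\NN(f)>0$ and draw $x$ instead uniformly from the strict local
minima, independently of $T$. Let $q_i$ be the probability of $A_i$ under this
law. Write $H$ for Shannon entropy, and define the entropy deficits
\[
 \Delta(B)=|B|\ln2-H(x_B),\qquad
 \Delta=\Delta(\{1,\dots,N\})=N\ln2-\ln\NN(f).
\]
We bound $\Delta$ from below in two ways, one effective when the $q_i$ are
small and the other when they are large.

First fix $T$ and reveal the spins outside $T$. If $i\in T$ and $A_i$ fails,
then $x_i=\sigma_i(x)$ is already determined. Hence
\[
 H(x)\le(N-|T|)\ln2+\ln2\sum_{i\in T}\mathbb P(A_i\mid T).
\]
The events $A_i$ and $\{i\in T\}$ are independent, because $i\notin\Gamma(i)$.
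Averaging over $T$ gives
\begin{equation}\label{ent1}
 \Delta\ge r\ln2\,\sum_i(1-q_i).
\end{equation}

Second, $\Delta(\Gamma(i))$ is the relative entropy of $(T,x_{\Gamma(i)})$ with
respect to its law for uniform $x$. Relative entropy cannot increase when we
record only whether $A_i$ occurs. Therefore $\Delta(\Gamma(i))\ge q_iL-\ln2$.
Each spin belongs to at most $z$ of the sets $\Gamma(i)$. By adding singletons,
whose deficits are non-negative, we can make this number exactly $z$. Shearer's
inequality \cite{Shearer} then yields
\begin{equation}\label{ent2}
 z\Delta\ge\sum_i\Delta(\Gamma(i))\ge L\sum_iq_i-N\ln2 .
\end{equation}

Eliminating $\sum_iq_i$ between Eqs.~(\ref{ent1}) and (\ref{ent2}), we obtain
\[
 z\Delta\left(1+\frac{L}{(\ln z)^2\ln2}\right)\ge N(L-\ln2).
\]
Since $L\le\frac12\ln z$, the bracket is at most $1+1/\ln z$, and it follows
that $z\Delta\ge N(L-2)$. With Eqs.~(\ref{srlow}) and (\ref{L}) this gives our
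last result.

\begin{theorem}\label{thm3}
For every $p\ge2$ and all $z$ sufficiently large in terms of $p$,
\[
 \ln2-\frac{\ln z+C}{2z}\;\le\;\alpha_{\max}(p,z)\;\le\;
 \ln2-\frac{\ln z-Cp^2\ln\ln z}{2z}.
\]
The lower bound is achieved by elementary landscapes of order $p$.
\end{theorem}

\section{Conclusion}\label{concl}

For an individual elementary landscape with $p\ge2$ and
$N\ge p+\lceil\log_2p\rceil+3$, the correlation length places only one
restriction on the order of magnitude of $\NN$: at most a fraction
$3\sqrt N/\ell$ of the configurations can be metastable. Within this range,
once $\ell\le\sqrt N$, landscapes with identical autocorrelation functions can
have two local minima or a constant fraction of $2^N$. An estimate of $\NN$
from $\ell$ therefore depends on assumptions about the couplings, such as
isotropy. It cannot follow from Eq.~(\ref{eig}) alone.

The connectivity acts differently on the extremal count and on the mean. The
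Gaussian exponent estimated in \cite{OFS} decreases with $z$ towards a limit
that depends on $p$. The extremal exponent increases towards $\ln2$, and its
leading correction is the same for every fixed $p\ge2$.

Several finer questions remain open. We have not found the best constants in
Theorem~\ref{thm1}, and for $p=2$ Spink's exact bound is stronger than ours.
Theorem~\ref{thm2} does not cover $N-p<\lceil\log_2p\rceil+3$, and it does not
decide whether an odd order $p\ge3$ admits a single local minimum. Finally, we
do not know whether the term $\ln\ln z$ in Theorem~\ref{thm3} can be removed.

\begin{thebibliography}{99}

\bibitem{Weinberger} E.~D. Weinberger, Correlated and uncorrelated fitness
landscapes and how to tell the difference, \emph{Biol. Cybern.} \textbf{63}
(1990) 325.

\bibitem{Stadler} P.~F. Stadler, Landscapes and their correlation functions,
\emph{J. Math. Chem.} \textbf{20} (1996) 1.

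\bibitem{Gross} D.~J. Gross and M.~M\'ezard, The simplest spin glass,
\emph{Nucl. Phys. B} \textbf{240} (1984) 431.

\bibitem{Garcia} R.~Garc\'{\i}a-Pelayo and P.~F. Stadler, Correlation length,
isotropy and meta-stable states, \emph{Physica D} \textbf{107} (1997) 240.

\bibitem{OFS} V.~M. de Oliveira, J.~F. Fontanari and P.~F. Stadler, Metastable
states in high order short-range spin glasses, arXiv:cond-mat/9908439 (1999).

\bibitem{Spink} H.~Spink, Local maxima of quadratic Boolean functions,
arXiv:1310.1570 (2013).

\bibitem{Hastings} M.~B. Hastings, Local maxima and improved exact algorithm
for MAX-2-SAT, arXiv:1610.07100 (2016).

\bibitem{Biy} T.~B{\i}y{\i}ko\u{g}lu, W.~Hordijk, J.~Leydold, T.~Pisanski and
P.~F. Stadler, Graph Laplacians, nodal domains, and hyperplane arrangements,
\emph{Linear Algebra Appl.} \textbf{390} (2004) 155.

\bibitem{GL} C.~Gotsman and N.~Linial, Spectral properties of threshold
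functions, \emph{Combinatorica} \textbf{14} (1994) 35.

\bibitem{Kane} D.~M. Kane, The correct exponent for the Gotsman--Linial
conjecture, \emph{Comput. Complexity} \textbf{23} (2014) 151.

\bibitem{OpenAI} OpenAI, preprint on the average sensitivity of polynomial
threshold functions (2026). Attribution from memory.

\bibitem{NS} N.~Nisan and M.~Szegedy, On the degree of Boolean functions as
real polynomials, \emph{Comput. Complexity} \textbf{4} (1994) 301.

\bibitem{TKB} Yu.~Tarannikov, P.~Korolev and A.~Botev, Autocorrelation
coefficients and correlation immunity of Boolean functions, in \emph{Advances
in Cryptology -- ASIACRYPT 2001} (Springer, 2001).

\bibitem{KKL} V.~Kabanets, D.~M. Kane and Z.~Lu, A polynomial restriction lemma
with applications, in \emph{Proc. 49th ACM Symposium on Theory of Computing}
(2017).

\bibitem{Shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer,
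Some intersection theorems for ordered sets and graphs, \emph{J. Combin. Theory
Ser. A} \textbf{43} (1986) 23.

\end{thebibliography}

\end{document}
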